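# Trading Convexity for Concavity in the Ky Fan Minimax Inequality

Claude

*Autonomous unpublished manuscript*

Ruiz Galán showed that the convexity hypothesis of the Ky Fan minimax inequality can be weakened if some concavity is assumed in the other variable. We find the exact terms of this exchange when both properties are measured by the reduced homology, over a field, of intersections of level sets. Let $f$ be jointly upper semicontinuous on the square of a compact Hausdorff space. We prove the inequality when, for a single $k$, the finite intersections of upper level sets have no Čech cohomology in degree $k$ and all intersections of strict lower level sets have no homology in degrees $0,\dots,k$. This joins the minimax theorems based on connectedness ($k=0$) to the Ky Fan inequalities based on contractibility ($k=\infty$), and we show that these are the only minimal choices of degrees that suffice. As an application, for functions on a compact convex subset of $\mathbb R^N$ that are smooth in the first variable and whose convex combinations have at most $k$ positive Hessian eigenvalues, the inequality is equivalent to a $k$-parameter form of inf-diagonal convexity.

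*Keywords:* Ky Fan's minimax inequality, topological minimax theorems, inf-diagonal convexity, Čech cohomology.

*2020 Mathematics Subject Classification:* 49J35, 49K35, 55N05, 26B25

## 1. Between minimax and Ky Fan minimax

Given nonempty topological spaces $X$ and $Y$ and a function $f:X\times Y\to\mathbb R$, we are concerned with the minimax inequality

$$\inf_{y\in Y}\sup_{x\in X}f(x,y)\le\sup_{x\in X}\inf_{y\in Y}f(x,y)\tag{MMI}$$

and, if $X=Y$, with the Ky Fan minimax inequality

$$\inf_{x\in X}f(x,x)\le\sup_{x\in X}\inf_{y\in X}f(x,y).\tag{KFI}$$

The first implies the second. The function $|x-y|$ on $[0,1]$ satisfies only the second, and the scalar product on a Euclidean sphere satisfies neither.

K. Fan [6] proved (KFI) when $X$ is compact and convex and $f$ is upper semicontinuous in $x$ and quasi-convex in $y$. M. Ruiz Galán [16] observed that convexity in $y$ can be exchanged for concavity in $x$. Write $\Delta_m$ for the unit simplex of $\mathbb R^m$ and, for $\mathbf y=(y_1,\dots,y_m)\in X^m$, define

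$$f_{\mathbf y}:X\times\Delta_m\to\mathbb R,\qquad f_{\mathbf y}(x,\mathbf t):=\sum_{j=1}^m t_jf(x,y_j).$$

He calls $f$ *inf-diagonally convex* if $\inf_x f(x,x)\le\sup_x f_{\mathbf y}(x,\mathbf t)$ for all $m$, $\mathbf y$ and $\mathbf t$. This condition is necessary for (KFI), and [16, Theorem 3.1] gives a partial converse.

**Theorem 1.1.** *Let $X$ be compact and let $f:X\times X\to\mathbb R$ be upper semicontinuous in its first variable. Then* (KFI) *holds provided that*

(i) *for every nonempty finite $X_0\subset X$ containing a certain fixed finite set, and all $n\ge1$, $\mathbf s\in\Delta_n$ and $x_1,\dots,x_n\in X$,*
$$\min_{y\in X_0}\sum_{i=1}^n s_if(x_i,y)\le\max_{x\in X}\min_{y\in X_0}f(x,y),$$

(ii) *$f$ is inf-diagonally convex.*

This suggests a question: *how much convexity in the second variable can be given up for a given amount of concavity in the first?* Without a linear structure, the usual way to measure these properties is through the topology of the sets

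$$\begin{aligned}U(A,\alpha)&:=\{x\in X:\ f(x,y)\ge\alpha\text{ for all }y\in A\},\\ L(B,\alpha)&:=\{y\in Y:\ f(x,y)<\alpha\text{ for all }x\in B\}.\end{aligned}$$

Here and below $\alpha\in\mathbb R$, the set $A\subset Y$ is finite and nonempty, and $B\subset X$ is arbitrary, possibly empty. Two extreme answers are known. They are special cases of results of H. König [11] and C. D. Horvath [9], respectively.

**Theorem 1.2.** *Let $X$ be a compact Hausdorff space and let $f:X\times X\to\mathbb R$ be continuous.*

(a) *If all nonempty sets $U(A,\alpha)$ and $L(B,\alpha)$ are connected, then* (MMI) *holds.*

(b) *If all nonempty sets $L(B,\alpha)$ are contractible, then* (KFI) *holds.*

Both lines have been developed extensively: see [19, 10, 8, 15] for the first, and [5] for acyclic variants of the second. There are also necessary and sufficient criteria for (KFI), such as those in [4, 14], but they do not say which topological properties of the level sets imply it. We know of no result lying between (a) and (b). The closest hypotheses appear in Montejano's Helly theorem [13], where only one homology group of each intersection has to vanish. There, however, the degree depends on the number of sets and on the dimension of the ambient space.

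Theorem 3.1 below shows that, for jointly upper semicontinuous $f$, it suffices that the sets $U(A,\alpha)$ have no cohomology in *one fixed degree* $k$ and that the sets $L(B,\alpha)$ have no homology up to that degree. No bound on the dimension is involved, and for $k\ge1$ the sets $U(A,\alpha)$ may be disconnected. Theorem 3.2 shows that there are no other ways of making the exchange.

For $k\ge1$ these hypotheses do not imply (MMI), but they imply an intermediate inequality. Put

$$v_k(f):=\inf_{P,\,h}\ \sup_{g\in C(P,X)}\ \inf_{p\in P}f(g(p),h(p)),$$

where $P$ runs over the nonempty compact polyhedra of dimension at most $k$ and $h$ over the continuous maps $P\to Y$. Thus the minimizer announces a $k$-parameter family of strategies, and the maximizer must reply continuously. Continuous replies defined on a whole strategy space are classical, see [2, Chapter 6]. We consider the inequalities

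$$v_k(f)\le\sup_{x\in X}\inf_{y\in Y}f(x,y).\tag{MMI$_k$}$$

The same numbers give a graded version of inf-diagonal convexity, and Corollary 3.3 is the corresponding counterpart of Theorem 1.1.

## 2. Concavity and convexity in a given degree

Fix a field of coefficients. We write $\tilde H_j$ for reduced singular homology and $\check H^j$ for *reduced* Čech cohomology. For $j\ge0$, both vanish on the empty set. The closed Euclidean unit ball of $\mathbb R^n$ is $\mathbb B^n$, and its boundary is $\mathbb S^{n-1}$.

**Definition 2.1.** Let $j\ge0$. A function $f:X\times Y\to\mathbb R$ is *concave in degree $j$* (in its first variable) if $\check H^j(U(A,\alpha))=0$ for all $A$ and $\alpha$. It is *convex in degree $j$* (in its second variable) if $\tilde H_j(L(B,\alpha))=0$ for all $B$ and $\alpha$.

In degree $0$ these conditions ask for connectedness and path connectedness, respectively. On convex subsets of topological vector spaces, quasi-concavity in $x$ implies concavity in every degree, and quasi-convexity in $y$ implies convexity in every degree.

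**Definition 2.2.** A function $f:X\times X\to\mathbb R$ is *inf-diagonally convex of order $k$* if

$$m\ge1,\ \mathbf y\in X^m\quad\Rightarrow\quad\inf_{x\in X}f(x,x)\le v_k(f_{\mathbf y}).\tag{IDC$_k$}$$

The next lemma locates the new conditions.

**Lemma 2.3.** *For $f:X\times X\to\mathbb R$, condition* (MMI$_0$) *is* (MMI), *condition* (IDC$_0$) *is inf-diagonal convexity, and*

$$(\mathrm{MMI}_0)\Rightarrow(\mathrm{MMI}_1)\Rightarrow\cdots\Rightarrow(\mathrm{KFI})\Rightarrow\cdots\Rightarrow(\mathrm{IDC}_1)\Rightarrow(\mathrm{IDC}_0).$$

**Proof.** A compact polyhedron of dimension $0$ is a finite discrete set, and constant maps $g$ are always allowed. Hence, for any function on a product,

$$\inf_y\sup_xf(x,y)=v_0(f)\ge v_1(f)\ge\cdots\ge\sup_x\inf_yf(x,y).\tag{1}$$

When $X=Y$, the choice $g=h$ gives $v_k(f)\ge\inf_xf(x,x)$. This proves the assertions about (MMI$_k$). The others follow from (1) applied to $f_{\mathbf y}$, since $f_{\mathbf y}(x,\mathbf t)\ge\inf_yf(x,y)$. □

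Concavity in degree $k$ can be checked on second derivatives. The proof adapts the argument of Andreotti and Frankel [1].

**Lemma 2.4.** *Let $X\subset\mathbb R^N$ be compact and convex, let $\Omega\supset X$ be open, and let $u_1,\dots,u_m\in C^\infty(\Omega)$. Suppose that the Hessian of every convex combination of these functions has at most $k$ positive eigenvalues, counted with multiplicity, at each point of $\Omega$. Then $K:=\{x\in X:\ \min_ju_j(x)\ge0\}$ satisfies $\check H^k(K)=0$.*

**Proof.** We may assume that $K\neq\emptyset$. By the continuity of Čech cohomology, it suffices to find, in any open neighbourhood $O$ of $K$ in $\mathbb R^N$, a compact manifold with boundary $M$ which is a neighbourhood of $K$ and has $\tilde H_k(M)=0$.

Choose a polytope $Q\subset\Omega$ whose interior $G=\{\ell_1>0,\dots,\ell_r>0\}$ contains $X$, the $\ell_i$ being affine. The function $b:=\sum_i1/\ell_i$ is smooth, positive, convex and proper on $G$. By separation and the compactness of $Q\setminus O$, there are affine functions $u_{m+1},\dots,u_p$, nonnegative on $X$, and $\delta>0$ such that $\min_{j\le p}u_j\le-\delta$ on $Q\setminus O$. Take $\lambda>0$ with

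$$\max_Kb+p+1<e^{\lambda\delta}-1.$$

By Sard's theorem there is a linear function $\ell$, with $|\ell|\le1$ on $Q$, such that

$$\rho:=b+\sum_{j=1}^pe^{-\lambda u_j}+\ell$$

is a Morse function on $G$. It is proper and bounded below. Its Hessian is a positive semidefinite matrix minus $\lambda\sum_{j\le m}e^{-\lambda u_j}\nabla^2u_j$, so every critical point has index at most $k$.

Choose a regular value $c$ strictly between $\max_Kb+p+1$ and $e^{\lambda\delta}-1$, and put $M:=\{\rho\le c\}$. Then $K\subset\operatorname{int}M$ and $M\subset O$. Up to homotopy, $G$ arises from $M$ by attaching cells of dimension at most $k$ [12, §3]. As $G$ is contractible, $\tilde H_k(M)\cong H_{k+1}(G,M)=0$. □

The following examples will show that the results of Section 3 are optimal. They use two standard facts.

* *Alexander duality.* A nonempty compact set $K\subset\mathbb R^n$ has $\check H^j(K)=0$ for $j\ge n$. It also has $\check H^{n-1}(K)=0$ if its complement in $\mathbb R^n\cup\{\infty\}$ is connected.
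* *General position.* A continuous map from a compact polyhedron of dimension less than $n$ to $\mathbb R^n$ is a uniform limit of continuous maps without zeros.

**Example 2.5.** (Concavity in all degrees $>k$ and convexity in all degrees $\not\Rightarrow$ (MMI$_k$).) Let $X:=\mathbb B^{k+1}$ and $f(x,y):=\|x-y\|$. This function is convex in $y$, and it is concave in all degrees $>k$ by Alexander duality. Clearly $\max_x\min_yf=0$.

Given $h:P\to X$ with $\dim P\le k$, and $\varepsilon>0$, choose a continuous $h'$ without zeros within $\varepsilon$ of $h$. Then $g:=-h'/\|h'\|$ satisfies $\|g-h\|\ge1-\varepsilon$ everywhere. Hence $v_k(f)\ge1$. □

**Example 2.6.** (Concavity in all degrees $\ge e$ and convexity in all degrees $\neq e$ $\not\Rightarrow$ (KFI).) Let $e\ge0$, $X:=\mathbb B^{e+1}$ and

$$f(x,y):=\min\{\langle x,y\rangle,0\}-(1-\|x\|)\,\|y\|.$$

For every $x$ we have $f(x,x)\ge-1/4$ and $\min_yf(x,y)=-1$, so (KFI) fails.

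We first check convexity. If $B=\emptyset$ or $\alpha>0$, then $L(B,\alpha)=X$. Otherwise $0\notin L(B,\alpha)$. Since $f(x,\cdot)$ is nonpositive and positively homogeneous, $L(B,\alpha)$ then deformation retracts radially onto

$$\{u\in\mathbb S^e:\ \min\{\langle x,u\rangle,0\}<\beta_x\text{ for all }x\in B\},\qquad\beta_x:=\alpha+1-\|x\|.$$

If all the $\beta_x$ are positive, this set is $\mathbb S^e$. If not, it is the intersection of $\mathbb S^e$ with the convex cone

$$\{w:\ \langle x,w\rangle-\beta_x\|w\|<0\text{ for all }x\in B\text{ with }\beta_x\le0\}.$$

This cone omits the origin, so the intersection is empty or contractible. Thus $f$ is convex in every degree other than $e$.

For concavity, consider $O_y:=\{x\in X:f(x,y)<\alpha\}$. The set $O_0$ is empty or equal to $X$. For $y\ne0$, the function $f(\cdot,y)+\|y\|$ is nonnegative, positively homogeneous and zero at $-y/\|y\|$. So every nonempty $O_y$ is star-shaped about $0$ and meets $\mathbb S^e$. The complement of $U(A,\alpha)$ in $\mathbb R^{e+1}\cup\{\infty\}$ is the union of the complement of $X$ and the sets $O_y$, $y\in A$, and is therefore connected. By Alexander duality, $f$ is concave in every degree $\ge e$. □

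**Example 2.7.** ((IDC$_{k-1}$) $\not\Rightarrow$ (KFI), even for functions pluriharmonic in the first variable on $\mathbb C^k$.) Let $k\ge1$, let $X$ be the closed unit ball of $\mathbb C^k$, and put

$$q(z):=\operatorname{Re}(z_1^2+\dots+z_k^2),\qquad f(z,w):=1+q(z)-q(w)+\langle\operatorname{Re}z,\operatorname{Re}w\rangle.$$

Then $\inf_zf(z,z)=1$. For each $z$, a suitable real unit vector $w$ gives $f(z,w)=q(z)-\|\operatorname{Re}z\|\le0$, so (KFI) fails.

On the other hand, $f_{\mathbf y}(z,\mathbf t)\ge q(z)+\langle\operatorname{Re}z,a(\mathbf t)\rangle$, where $a(\mathbf t):=\sum_jt_j\operatorname{Re}y_j$. Given $h:P\to\Delta_m$ with $\dim P\le k-1$, choose a continuous $h':P\to\mathbb R^k\setminus\{0\}$ within $\varepsilon$ of $a\circ h$. The reply $g:=h'/\|h'\|$ secures at least $1-\varepsilon$. Hence $v_{k-1}(f_{\mathbf y})\ge1$. □

## 3. The Ky Fan inequality in degree $k$

We first recall how Čech cohomology is expressed by small chains. A *$j$-simplex* of a set $S$ is a tuple $(s_0,\dots,s_j)$ of points of $S$, with repetitions allowed. The empty tuple is the only $(-1)$-simplex. With the usual alternating boundary $\partial$, the simplices form a basis of an augmented chain complex $\mathcal C(S)$ over our field.

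Let $X$ be a compact Hausdorff space. An *entourage* is a symmetric open neighbourhood $E$ of the diagonal of $X\times X$. We write $E^n$ for its $n$-fold composition and $E[S]$ for the set of points $E$-close to some point of $S$. Let $\mathcal C(S;E)$ be the subcomplex of $\mathcal C(X)$ spanned by the simplices whose vertices lie in $E[S]$ and are pairwise $E$-close. It increases with $S$ and with $E$. We need the following classical fact (compare [3]).

**(V)** *If $K\subset X$ is closed, $k\ge0$ and $\check H^k(K)=0$, then every entourage $E$ contains an entourage $D$ such that each $k$-cycle of $\mathcal C(K;D)$ bounds in $\mathcal C(K;E)$.*

This is trivial if $K=\emptyset$. Otherwise take $D_1$ with $D_1^5\subset E$ and a finite set $K_0\subset K$ with $K\subset D_1[K_0]$. Moving each point of $D_1[K]$ to a $D_1^2$-close point of $K_0$ defines a chain map $\mathcal C(K;D_1)\to\mathcal C(K;E)$, which is homotopic to the inclusion by the prism operator. This has two consequences. First, $\varinjlim_EH^k(\mathcal C(K;E))$ can be computed with vertices in $K$ only. It is therefore the reduced Alexander cohomology of $K$, which equals $\check H^k(K)=0$ [18, §§6.5 and 6.8]. Second, the map $H^k(\mathcal C(K;E))\to H^k(\mathcal C(K;D_1))$ has finite rank. Its image is thus annihilated on passing to some $D\subset D_1$, and duality over the field gives (V).

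**Theorem 3.1.** *Let $X$ be a nonempty compact Hausdorff space, $Y$ a nonempty topological space and $k\ge0$ an integer. Suppose that $f:X\times Y\to\mathbb R$ is upper semicontinuous on $X\times Y$ and is*

(i) *concave in degree $k$ in its first variable, and*

(ii) *convex in degrees $0,\dots,k$ in its second variable.*

*Then*

$$v_k(f)=\max_{x\in X}\inf_{y\in Y}f(x,y).$$

*In particular, if $X=Y$, then* $\ \inf_{x\in X}f(x,x)\le\max_{x\in X}\inf_{y\in X}f(x,y)$.

**Proof.** The maximum is attained because $\inf_yf(\cdot,y)$ is upper semicontinuous. In view of (1), Lemma 2.3 and compactness, it suffices to fix a real number $\alpha<v_k(f)$ and to show that the closed sets

$$F(y):=\{x\in X:\ f(x,y)\ge\alpha\},\qquad y\in Y,$$

have the finite intersection property.

For a simplex $\sigma=(y_0,\dots,y_j)$ of $Y$ put

$$F(\sigma):=F(y_0)\cup\dots\cup F(y_j),\qquad\Gamma(\sigma):=\{y\in Y:\ F(y)\subset F(\sigma)\}.$$

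The set $\Gamma(\sigma)$ contains the vertices of $\sigma$, and it contains $\Gamma(\tau)$ for every face $\tau$ of $\sigma$. Moreover $\Gamma(\sigma)=L(X\setminus F(\sigma),\alpha)$, so by (ii) its reduced homology vanishes in degrees $0,\dots,k$.

From now on, all chain maps are required to be the identity in degree $-1$. For each nonempty finite $W\subset Y$ there is a chain map $\gamma$ from $\mathcal C(W)$, in degrees $\le k+1$, to the augmented singular complex of $Y$ such that

$$\gamma(\sigma)\text{ is a singular chain in }\Gamma(\sigma).\tag{2}$$

Indeed, send each vertex to itself and, inductively, let $\gamma(\sigma)$ be a chain in $\Gamma(\sigma)$ whose boundary is the cycle $\gamma(\partial\sigma)$. We shall also use the barycentric subdivision operator $\mathrm{Sd}$ on singular chains, and the chain map $\nu$ that sends a singular simplex to the tuple of its vertices.

Let $j\ge0$. Call a closed set $Z\subset X$ *$j$-admissible* if, for every nonempty finite $W\subset Y$ and every entourage $E$, there is a chain map $\varphi$ from $\mathcal C(W)$, in degrees $\le j$, to $\mathcal C(X)$ such that

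$$\varphi(\sigma)\in\mathcal C(Z\cap F(\sigma);E)\quad\text{whenever }\dim\sigma\le j.\tag{3}$$

Such a set is nonempty, because the image of a vertex has nonzero boundary. We shall see that intersecting with a set $F(z)$ costs one degree of admissibility, and that the hypotheses allow this degree to be recovered each time.

*Step 1. $X$ is $k$-admissible.*

Fix $W$ and $E$, and take $\gamma$ as in (2). Consider the finitely many singular simplices occurring in the chains $\gamma(\sigma)$ with $0\le\dim\sigma\le k$, together with all their faces. Take one standard simplex for each of them and glue these according to the face relations. The result is a finite $\Delta$-complex $P$, hence a compact polyhedron, of dimension at most $k$. It comes with a continuous map $h:P\to Y$, and each of our singular simplices $s$ has a characteristic map $\hat s$ into $P$ with $h\circ\hat s=s$. The assignment $s\mapsto\hat s$ commutes with taking faces.

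Since $\alpha<v_k(f)$, there is a continuous $g:P\to X$ with $g(p)\in F(h(p))$ for all $p$. Replacing each $s$ by $g\circ\hat s$ turns $\gamma$ into a chain map $\gamma'$, defined in degrees $\le k$. By (2), $\gamma'(\sigma)$ is a singular chain in $F(\sigma)$. For large $n$, the map $\varphi:=\nu\,\mathrm{Sd}^n\gamma'$ satisfies (3) with $Z=X$ and $j=k$.

*Step 2. Let $Z$ be $X$ or a finite intersection of sets $F(y)$. If $Z$ is $k$-admissible, then it is $(k+1)$-admissible.*

Fix $W$ and $E$, and take $\gamma$ as in (2). For $y\in Y$ put $K_y:=Z\cap F(y)$. By (i) and (V), there is an entourage $D_y$ such that

$$\text{every $k$-cycle of }\mathcal C(K_y;D_y^2)\text{ bounds in }\mathcal C(K_y;E).\tag{4}$$

We have $f(\cdot,y)<\alpha$ on the compact set $Z\setminus D_y[K_y]$. Joint upper semicontinuity and the tube lemma give an open neighbourhood $V_y$ of $y$ with

$$K_{y'}\subset D_y[K_y]\quad\text{for all }y'\in V_y.\tag{5}$$

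For each $(k+1)$-simplex $\sigma$ of $W$, the support of $\gamma(\sigma)$ is a compact subset of $\Gamma(\sigma)$. It is therefore covered by the sets $V_y$ with $y$ in some finite $N_\sigma\subset\Gamma(\sigma)$. Let $D$ be the intersection of $E$ with the finitely many $D_y$, $y\in\bigcup_\sigma N_\sigma$. Choose $n$ so large that, for all these $\sigma$, every singular simplex of $\mathrm{Sd}^n\gamma(\sigma)$ lies in some $V_y$ with $y\in N_\sigma$.

The chain map $\theta:=\nu\,\mathrm{Sd}^n\gamma$ takes values in $\mathcal C(W')$ for some finite $W'\subset Y$. Let $\varphi$ be given by the $k$-admissibility of $Z$, applied to $W'$ and $D$. In degrees $\le k$ put $\psi:=\varphi\theta$. By (2), every simplex $\tau$ occurring in $\theta(\sigma)$ has $F(\tau)\subset F(\sigma)$. Hence $\psi$ satisfies (3) in these degrees.

Now let $\dim\sigma=k+1$. Write $\theta(\sigma)=\sum_ic_i\tau_i$, where the vertices of $\tau_i$ lie in $V_{y_i}$ and $y_i\in N_\sigma$. By (5) and the inclusion $D\subset D_{y_i}$, the $k$-cycle $\varphi(\partial\tau_i)$ belongs to $\mathcal C(K_{y_i};D_{y_i}^2)$. By (4) it equals $\partial b_i$ for some

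$$b_i\in\mathcal C(K_{y_i};E)\subset\mathcal C(Z\cap F(\sigma);E),$$

where the inclusion holds because $y_i\in\Gamma(\sigma)$. Put $\psi(\sigma):=\sum_ic_ib_i$. Then $\partial\psi(\sigma)=\varphi(\partial\theta(\sigma))=\psi(\partial\sigma)$, so $\psi$ is the required chain map in degrees $\le k+1$.

*Step 3. Let $j\ge0$ and $z\in Y$. If a closed set $Z$ is $(j+1)$-admissible, then $Z':=Z\cap F(z)$ is $j$-admissible.*

Fix $W$ and $E$. For the finitely many simplices $\sigma$ of $W$ of dimension at most $j$, put $M_\sigma:=Z\cap F(\sigma)$. As $D$ shrinks, the compact sets $\overline{D[Z']}\cap\overline{D^2[M_\sigma]}$ decrease to $Z'\cap F(\sigma)$. So there is an entourage $D\subset E$ such that, for all these $\sigma$,

$$D[Z']\cap D^2[M_\sigma]\subset E[Z'\cap F(\sigma)].\tag{6}$$

Let $\varphi$ be given by the $(j+1)$-admissibility of $Z$, applied to $W\cup\{z\}$ and $D$. For $-1\le\dim\sigma\le j$ put $\eta(\sigma):=\varphi(z,\sigma)$, where $(z,\sigma)$ is the tuple $\sigma$ preceded by $z$. Then

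$$\partial\eta+\eta\partial=\varphi,\qquad\eta(\sigma)\in\mathcal C(Z'\cup M_\sigma;D).$$

Split $\eta(\sigma)=\eta_1(\sigma)+\eta_2(\sigma)$, where $\eta_1(\sigma)$ collects the terms whose vertices all lie in $D[Z']$. A simplex of $\eta_2(\sigma)$ has a vertex in $D[M_\sigma]$, so all its vertices lie in $D^2[M_\sigma]$. In particular, $\eta_2$ vanishes in degree $-1$. Define, in degrees $\le j$,

$$\psi:=\partial\eta_1+\eta_1\partial=\varphi-\partial\eta_2-\eta_2\partial.$$

The first expression shows that $\psi$ commutes with $\partial$ and that $\psi(\sigma)\in\mathcal C(Z';D)$. The second shows that $\psi$ is the identity in degree $-1$ and that all vertices occurring in $\psi(\sigma)$ lie in $D^2[M_\sigma]$. By (6), $\psi(\sigma)\in\mathcal C(Z'\cap F(\sigma);E)$, which proves Step 3.

Starting from Step 1, apply alternately Step 2 and Step 3 with $j=k$. Every finite intersection of sets $F(y)$ is then $k$-admissible, and hence nonempty. □

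The subdivision in Step 2 comes from the proof of the Vietoris–Begle theorem [3], and Step 3 is a Mayer–Vietoris argument on chains, in the spirit of [13]. Chain maps constrained by a family of sets are also used in [7]. For $k=0$ the alternation of the two steps is the familiar induction of topological minimax theory [19, 11], and we claim no novelty in that case.

The proof also contains the acyclic form of Theorem 1.2(b). Suppose that $X=Y$ is compact Hausdorff and that $f$ is upper semicontinuous in $x$ and convex in every degree. For $\alpha<\inf_xf(x,x)$, Step 1 shows that $X$ is $j$-admissible for every $j$. Step 3 alone then gives the finite intersection property, so (KFI) holds without any concavity.

We can now answer the question of Section 1.

**Theorem 3.2.** *Let $I$ and $J$ be sets of nonnegative integers. Let $d$ be the least element of $I$ and $e$ the least nonnegative integer not in $J$, with $\min\emptyset=\infty$. Consider all jointly upper semicontinuous functions $f:X\times X\to\mathbb R$, with $X$ a nonempty compact Hausdorff space, that are concave in every degree of $I$ and convex in every degree of $J$.*

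(a) *They all satisfy* (KFI) *if and only if $d<e$ or $e=\infty$.*

(b) *Given $k\ge0$, they all satisfy* (MMI$_k$) *if and only if $d<e$ and $d\le k$.*

*In each negative case there is a Lipschitz counterexample with $X$ a Euclidean ball.*

**Proof.** If $d<e$, Theorem 3.1 gives (MMI$_d$), and hence (KFI) and (MMI$_k$) for all $k\ge d$. If $e=\infty$, (KFI) was obtained just above.

If $e$ is finite and $d\ge e$, the function of Example 2.6 belongs to the class and violates (KFI), and therefore every (MMI$_k$). If $d>k$, the function of Example 2.5 belongs to the class and violates (MMI$_k$). This covers all the negative cases. □

Next we return to inf-diagonal convexity. As in Theorem 1.1, the convexity condition below is a necessary one, and no continuity in the second variable is assumed.

**Corollary 3.3.** *Let $X$ be a nonempty compact Hausdorff space and let $f:X\times X\to\mathbb R$ be upper semicontinuous in its first variable. If every $f_{\mathbf y}$ is concave in degree $k$, then*

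$$f\text{ satisfies (KFI)}\quad\Longleftrightarrow\quad f\text{ is inf-diagonally convex of order }k.$$

*The concavity hypothesis holds if $X\subset\mathbb R^N$ is compact and convex, the functions $f(\cdot,y)$ extend to $C^\infty$ functions on an open set $\Omega\supset X$, and the Hessian of every convex combination of these extensions has at most $k$ positive eigenvalues at each point of $\Omega$.*

**Proof.** One implication is in Lemma 2.3. For the other, note that $f_{\mathbf y}$ is affine in $\mathbf t$, and jointly upper semicontinuous because the $t_j$ are nonnegative. By (IDC$_k$) and Theorem 3.1,

$$\inf_{x\in X}f(x,x)\le v_k(f_{\mathbf y})=\max_{x\in X}\min_{j=1,\dots,m}f(x,y_j)$$

for all $\mathbf y$, and (KFI) follows by compactness. The last assertion is Lemma 2.4, applied to finitely many functions $f_{\mathbf y}(\cdot,\mathbf t)-\alpha$. □

For $k=0$ the Hessian condition means that $f$ is concave in $x$, a case covered by Theorem 1.1. For general $k$ it holds in two natural situations, each stable under convex combinations.

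* The Hessian of each $f(\cdot,y)$ has nonpositive trace on every $(k+1)$-dimensional subspace. Then $k$ parameters suffice, however large $N$ is.
* $\Omega\subset\mathbb C^k$ and each $f(\cdot,y)$ is plurisuperharmonic. Indeed, a real subspace of dimension greater than $k$ contains a complex line, on which the Hessian cannot be positive definite.

By Example 2.7, the order $k$ in Corollary 3.3 cannot be lowered. The same example, together with the corollary, shows that (IDC$_{k-1}$) does not imply (IDC$_k$). Likewise, Example 2.5 and Theorem 3.1 show that (MMI$_{k+1}$) does not imply (MMI$_k$). So none of the implications in Lemma 2.3 can be reversed.

In Theorem 3.1 itself, some regularity in the second variable is indispensable.

**Example 3.4.** (Hypotheses (i), (ii) and continuity in $x$ $\not\Rightarrow$ (KFI).) Let $m:=k+3$ and $X:=\Delta_m$, with relative boundary $\partial\Delta_m$. For $w\in\mathbb R^m$, let $i(w)$ be the first index at which $w$ has a largest coordinate. Put

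$$f(x,y):=\begin{cases}x_{i(y)},&\text{if }y\in\partial\Delta_m,\\ 1,&\text{otherwise.}\end{cases}$$

This function is affine in $x$, hence concave in every degree, and

$$\inf_xf(x,x)=\frac1{m-1}>\frac1m=\max_x\min_yf(x,y).$$

Each $L(B,\alpha)$ is either $X$ or a set $S_\Lambda:=\{y\in\partial\Delta_m:\ i(y)\in\Lambda\}$ with $\Lambda\subset\{1,\dots,m\}$. If $\Lambda$ contains all indices, $S_\Lambda$ is a sphere of dimension $k+1$. If $\Lambda$ is proper and nonempty, the set of nonconstant vectors $w$ with $i(w)\in\Lambda$ is star-shaped about the indicator vector of $\Lambda$. It retracts onto $S_\Lambda$ by subtracting the least coordinate and normalizing, so $S_\Lambda$ is contractible. Thus $f$ is convex in degrees $0,\dots,k$. □

We do not know whether, for $k\ge1$, joint upper semicontinuity can be replaced by the assumptions of Sion [17], namely upper semicontinuity in $x$ and lower semicontinuity in $y$.

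Finally, we separate Theorem 3.1, for each $k\ge1$, from the results recalled in Section 1. Horvath's theorem [9] is more general than Theorem 1.2(b): it only needs a *$c$-structure* for which the lower level sets are convex. This means a family of nonempty contractible sets $\Gamma_A$, increasing with the nonempty finite set $A$, such that every set $\{y:f(x,y)<\alpha\}$ containing $A$ also contains $\Gamma_A$.

**Example 3.5.** Let $k\ge1$ and $X:=[0,1]\times\mathbb S^{k+1}$, and define $\pi:X\to\mathbb B^{k+2}$ by $\pi(r,u):=ru$. Let $R$ be the linear map that changes the sign of the first $k$ coordinates of $\mathbb R^{k+2}$, and put

$$f(x,y):=\langle R\pi(x),\,\pi(y)-\pi(x)\rangle.$$

*Theorem 3.1 applies in degree $k$.* The Hessian of $a\mapsto\langle Ra,b-a\rangle$ is $-2R$. By Lemma 2.4, each $U(A,\alpha)$ is therefore $\pi^{-1}(K)$ for a compact $K$ with $\check H^k(K)=0$. If $0\notin K$, these two sets are homeomorphic. If $0\in K$, then $K$ is obtained by collapsing the sphere $\pi^{-1}(0)$ to a point, which gives an exact sequence

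$$0=\check H^k(K)\to\check H^k(\pi^{-1}(K))\to\check H^k(\mathbb S^{k+1})=0.$$

This proves (i). Each $L(B,\alpha)$ is $\pi^{-1}(S)$ with $S$ convex. It is homeomorphic to $S$ if $0\notin S$, and deformation retracts onto $\pi^{-1}(0)$ otherwise. This proves (ii).

*It applies in no other degree, and* (MMI) *fails.* Larger degrees are excluded because $\tilde H_{k+1}(X)\ne0$. With $a=\pi(x)$ we have $\min_yf(x,y)=-\|a\|-\langle Ra,a\rangle\le0$. For unit vectors $a\in\mathbb R^k\times\{0\}$, however,

$$f((1,a),y)=1-\langle a,\pi(y)\rangle.\tag{7}$$

General position, applied to the first $k$ coordinates of $\pi\circ h$ as in Example 2.5, gives $v_{k-1}(f)\ge1$. So (MMI$_j$) fails for all $j<k$.

*Theorem 1.1 does not apply.* By (7), the average of $f((1,a),\cdot)$ and $f((1,-a),\cdot)$ is identically $1$. By compactness, $\max_x\min_{y\in X_0}f(x,y)<1$ for all sufficiently large finite sets $X_0$. Hence hypothesis (i) of that theorem fails.

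*No $c$-structure makes all the lower level sets convex.* These sets include the preimages under $\pi$ of all open half-spaces, so such a structure would satisfy $\pi(\Gamma_A)\subset\operatorname{conv}\pi(A)$. Take a geometric $(k+2)$-simplex $T\subset\mathbb B^{k+2}$ with $0$ in its interior. Using the contractibility of the sets $\Gamma_A$ face by face, we would obtain a continuous map $c=(r,u):T\to X$ such that $\pi\circ c$ sends each face of $T$ into itself. On $\partial T$, the map $u=\pi c/\|\pi c\|$ would then have degree $\pm1$. This is impossible, because $u$ extends over $T$. □
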